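# A NECESSARY AND SUFFICIENT CONDITION FOR THE CENTRAL LIMIT THEOREM BY MULTIPOINT BRACKETING

Claude

*Autonomous unpublished manuscript*

Let $\{f(s,\cdot)\}$ be a countable family of centered, square integrable functions with finite envelope $F$, and let $S_n(s)=n^{-1/2}\sum_{i\le n}f(s,V_i)$, where the $V_i$ are i.i.d. We replace the $L_2$ brackets of Ossiander (1987) by $r$-point brackets. These need contain a function at only one of any $r$ given points, and their width is measured in weak $L_{2r}$. The resulting entropy $H^M$ is nonrandom and does not involve $n$. Up to constants it is dominated by the entropy with bracketing and, when $F\in L_2$, by the uniform entropy. The central limit theorem holds if $t^2P(F>t)\to0$ and $\int_0^1(H^M)^{1/2}<\infty$, and it implies $\delta^2H^M(\delta)\to0$. A refinement of the condition, which treats the brackets of different orders jointly, is necessary and sufficient.

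## 1. Introduction.

This paper widens the notion of an $L_2$ bracket so that the bracketing central limit theorem acquires a converse.

Let $V_1,V_2,\dots$ be independent with law $\mu$. Let $f(s,\cdot)$, $s\in\mathbf S$, be countably many centered functions in $L_2(\mu)$ with finite envelope $F$, and put
$$S_n(s)=n^{-1/2}\sum_{i=1}^nf(s,V_i).$$
Ossiander (1987) proved that $S_n$ converges in law to a Gaussian process $Z$ when the entropy with $L_2$ bracketing satisfies
$$\int_0^1(H^B(u))^{1/2}\,du<\infty.\tag{1.1}$$
Andersen, Giné, Ossiander and Zinn (1988) replaced the integral by a majorizing measure condition and measured the brackets in weak $L_2$.

For the continuity of $Z$ there are three classical results: Dudley's sufficient entropy condition, Sudakov's necessary one, and the exact criterion of Fernique and Talagrand. Condition (1.1) corresponds to the first. Ordinary brackets cannot give the other two, since the central limit theorem may hold when no finite family of small brackets exists (Example 4.1).

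The exact criteria of Giné and Zinn (1984) and Talagrand (1987a) are of another kind. They concern the behavior of the family on the random sample as $n\to\infty$. Likewise, the decomposition theorem of Bednorz and Martynek (2022) and Talagrand (2021, Theorem 6.8.3) leaves the supremum of a positive empirical process to be estimated for each $n$.

We obtain counterparts of all three Gaussian results with brackets that are fixed in advance and do not depend on $n$. They define an entropy $H^M$ for which, when $t^2\mu(F>t)\to0$,
$$\int_0^1(H^M(u))^{1/2}du<\infty\ \Longrightarrow\ \text{central limit theorem}\ \Longrightarrow\ \lim_{\delta\to0}\delta^2H^M(\delta)=0.\tag{1.2}$$
The first implication contains both Ossiander's theorem and the uniform entropy theorem of Pollard (1982). Ossiander asked in her Section 5 how these conditions are related. The exact criterion is Theorem 3.1.

The converse is the main new step, and it draws on several earlier ideas. Talagrand (1987b, 1988) used product measures of exceptional $r$-tuples for the law of large numbers and, for classes of sets, the central limit theorem. For a finite class of nonnegative functions and one sample size, Park and Pham (2024) proved that a large supremum is certified by a rare subconfiguration; we compare their result with ours in Section 5. Our minimax step follows the duality between fractional covers and spread measures in Talagrand (2010); see Liu and Zadik (2026) for a recent use of priors in lower bounds for processes. The Poisson embedding is the soft local time construction of Popov and Teixeira (2015). Bounding a count by a maximum of random weights is an idea of Barvinok and Samorodnitsky (2007).

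Section 2 defines the brackets. Section 3 proves the central limit theorem, its converse and a two-sided moment bound. Section 4 treats uniform entropy.

## 2. Notation and multipoint brackets.

Throughout, $(\mathbf V,\mathscr V,\mu)$ is a probability space and $\mathbf S$ is countable. Each $f(s,\cdot)\in L_2(\mu)$ has mean zero, and $F=\sup_s|f(s,\cdot)|$ is finite. Let $\rho(s,t)=\|f(s,\cdot)-f(t,\cdot)\|_2$, and let $Z$ be the centered Gaussian process with the covariance of $f$. The *central limit theorem* (CLT) means that $S_n$ converges in law to a tight limit in $\ell_\infty(\mathbf S)$. We often use the condition
$$\lim_{t\to\infty}t^2\mu(F>t)=0.\tag{2.1}$$
The letter $K$ denotes absolute constants, which may change from line to line.

**DEFINITION 2.1.** Let $w:\mathbf V^r\to[0,\infty]$ be measurable. The *$r$-point bracket* with center $c:\mathbf V\to\mathbb R$ and width $w$ contains a function $h$ if
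$$\min_{i\le r}|h(v_i)-c(v_i)|\le w(v_1,\dots,v_r)\qquad\mu^r\text{-a.e.}$$
Its *size* is
$$|w|_r=\sup_{t>0}\ t\,\mu^r(w>t)^{1/(2r)}.$$
We call $w$ *regular* if $t\,\mu^r(w>t)^{1/(2r)}\to0$ as $t\to\infty$.

Every $w\in L_{2r}(\mu^r)$ is regular, with $|w|_r\le\|w\|_{2r}$. For $r=1$ we recover the bracket $[c-w,c+w]$.

Given $\pi:\mathbf S\to\mathbf S$, the least width that serves for every $s$, with center $f(\pi s,\cdot)$, is
$$W_{\pi,r}(v)=\sup_s\min_{i\le r}|f(s,v_i)-f(\pi s,v_i)|.$$

**DEFINITION 2.2.** The *multipoint entropy* $H^M(\delta)$ is the least $r\in\{1,2,4,\dots\}$ for which some $\pi$ with at most $2^r$ values satisfies
$$\sup_s\rho(s,\pi s)\le\delta,\qquad|W_{\pi,r}|_r\le\delta.\tag{2.2}$$
It is infinite if there is no such $r$.

If $W_{\pi,2r}(v)>t$, then $W_{\pi,r}>t$ on both halves of $v$. Hence (2.2) for $r$ implies (2.2) for $2r$.

Let $H^B(\delta)$ be the logarithm of the least number of pairs $(l,u)$ with $\|u-l\|_2\le\delta$ such that each $f(s,\cdot)$ lies a.e. between the members of some pair.

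**LEMMA 2.1.** $H^M(\sqrt2\,\delta)\le1+3H^B(\delta)$.

PROOF. Assign each $s$ to one of $N=e^{H^B(\delta)}$ brackets containing it. Let $\pi s$ be a fixed index assigned to the same bracket, and let $r\ge1$ be the least power of two with $2^r\ge N$. Then $\rho(s,\pi s)\le\delta$. Outside a null set, $W_{\pi,r}(v)>t$ implies that some bracket has $(u-l)(v_i)>t$ for every $i$. Thus $\mu^r(W_{\pi,r}>t)\le2^r(\delta/t)^{2r}$. □

A *chain* is a sequence of maps $\pi_k:\mathbf S\to\mathbf S$, $k\ge0$, where $\pi_k$ has at most $2^{2^k}$ values. Write
$$\Delta_k(s,x)=f(s,x)-f(\pi_ks,x),\qquad g_j=\sup_s\sum_{k\ge j}2^{k/2}\rho(s,\pi_ks),\qquad W_k=W_{\pi_k,2^k}.$$
For $v\in\mathbf V^m$, let $d_k(s,v)$ be the $2^k$th largest of the numbers $|\Delta_k(s,v_i)|$, and zero if $2^k>m$. For $I\subset\{1,\dots,m\}$, let $v_I$ be the corresponding subtuple.

**DEFINITION 2.3.** A *bracketing system* is a chain together with widths $w_k$ on $\mathbf V^{2^k}$ such that
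$$W_k\le w_k\quad\text{a.e., for every }k,\tag{2.3}$$
and such that, for every $s$, every $m$ and almost every $v\in\mathbf V^m$,
$$\sum_{k\ge0}2^kd_k(s,v)\le M(v):=\max\{2^kw_k(v_I):k\ge0,\ \operatorname{card}I=2^k\}.\tag{2.4}$$

Condition (2.3) says that $f(s,\cdot)$ lies in the $2^k$-point bracket about $f(\pi_ks,\cdot)$. It already bounds each term of the sum in (2.4) by $M(v)$. Condition (2.4) asks that the brackets leave enough room for the whole sum.

We abbreviate $|w_k|_{2^k}$ to $|w_k|$ and put
$$\varepsilon_k(t)=2^{-k}t^2\,\mu^{2^k}(2^kw_k>t)^{2^{-k}}.$$
Then $\sup_t\varepsilon_k(t)=2^k|w_k|^2$ and $\varepsilon_k(t)\le2^{-k}t^2$. It follows that
$$\text{every }w_k\text{ is regular and }2^{k/2}|w_k|\to0\quad\Longleftrightarrow\quad\lim_{t\to\infty}\sup_k\varepsilon_k(t)=0.\tag{2.5}$$

Besides Bernstein's inequality, symmetrization and the contraction principle (Ledoux and Talagrand, 1991), we use three known results.

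**(A)** The CLT holds if there are maps $\pi_j$ of finite range such that, for every $\eta>0$,
$$\lim_j\limsup_nP\Big(\sup_s|S_n(s)-S_n(\pi_js)|>\eta\Big)=0.$$
Conversely, the CLT implies (2.1), total boundedness of $(\mathbf S,\rho)$, boundedness and uniform continuity of $Z$, and
$$\lim_{\delta\to0}\limsup_nE\sup_{\rho(s,t)\le\delta}|S_n(s)-S_n(t)|=0.$$
See van der Vaart and Wellner (1996), Section 1.5 and Lemmas 2.3.9 and 2.3.11.

**(B)** If $t_0\in T\subset\mathbf S$, there are sets $T_k\subset T$ with $T_0=\{t_0\}$ and $\operatorname{card}T_k\le2^{2^k}$ such that
$$\sup_{t\in T}\sum_k2^{k/2}\rho(t,T_k)\le KE\sup_{t\in T}|Z(t)-Z(t_0)|.$$
This is the majorizing measure theorem; see Talagrand (2021), Chapter 2.

**(C)** Let a real function on a product of two convex sets be affine in each variable. If the first set is compact Hausdorff and the function is continuous in that variable, then $\min\sup=\sup\min$ (Fan, 1953).

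## 3. Weak convergence and its converse.

**THEOREM 3.1 (Central limit theorem).** *Under the standing assumptions of Section 2, the CLT holds if and only if there is a bracketing system with regular widths such that*
$$\lim_{j\to\infty}g_j=0\qquad\text{and}\qquad\lim_{k\to\infty}2^{k/2}|w_k|=0.\tag{3.1}$$

PROOF. Combine (A) with the next two theorems. □

**THEOREM 3.2 (Tightness).** *If a bracketing system has regular widths and satisfies* (3.1), *then for every $\eta>0$,*
$$\lim_j\limsup_nP\Big(\sup_s|S_n(s)-S_n(\pi_js)|>\eta\Big)=0.$$

**THEOREM 3.3 (Existence of brackets).** *If the CLT holds, then some bracketing system has regular widths and satisfies* (3.1).

Before proving these, we deduce the entropy statement (1.2).

**COROLLARY 3.1.** *If* (2.1) *holds and $\int_0^1(H^M(u))^{1/2}du<\infty$, then the CLT holds. If the CLT holds, then* (2.1) *holds and $\delta^2H^M(\delta)\to0$ as $\delta\to0$.*

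PROOF. Assume the integral is finite. For large $k$ let $\delta_k=2^{-k}+\inf\{\delta:H^M(\delta)\le2^k\}$, so that $\sum2^{k/2}\delta_k<\infty$. Choose $\pi_k$ satisfying (2.2) with $r=2^k$ and $\delta=\delta_k$. For the finitely many remaining $k$, let $\pi_k$ be constant. Then $g_j\to0$.

Since $W_k(v)\le2\min_iF(v_i)$, condition (2.1) makes every $W_k$ regular and of finite size. Thus $\sum_k2^{k/2}|W_k|<\infty$. Choose $\alpha_k>0$ with $\sum\alpha_k\le1$ and $2^{k/2}|W_k|/\alpha_k\to0$, and set $w_k=W_k/\alpha_k$. Then (2.3) holds. Also $2^kd_k(s,v)\le\alpha_kM(v)$, which gives (2.4). Theorem 3.1 applies.

Conversely, the CLT gives (2.1) by (A). The system of Theorem 3.3 satisfies (2.2) with $r=2^k$ and $\delta=o(2^{-k/2})$. Hence $H^M(\delta)=o(\delta^{-2})$. □

Condition (1.1) implies $F\in L_2$. By Lemma 2.1, it therefore implies the hypothesis of the corollary.

Both theorems use Ossiander's stratification, in the form adapted to chains; compare Talagrand (2021), Chapter 9. The argument for the last inequality below is due to Giné and Zinn.

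**LEMMA 3.1 (Stratification).** *Fix a chain and $j$ with $g_j<\infty$. There are numbers $c_j(s)\ge c_{j+1}(s)\ge\dots\ge0$ with $\sum_{k\ge j}2^kc_k(s)\le4g_j$ and, for each real $m>0$, functions $R_m(s,\cdot)$ and sets $\emptyset=A_{m,j}(s)\subset A_{m,j+1}(s)\subset\cdots$ with the following properties.*

(a) *$\mu(A_{m,k}(s))\le2^k/m$. For fixed $k$, the family $(A_{m,k}(s))_{m>0}$ takes at most $4^{2^k}$ values as $s$ varies.*

(b) *$|\Delta_k(s,x)-R_m(s,x)|\le m^{1/2}c_k(s)$ for $x\notin A_{m,k}(s)$.*

(c) *Let $O_n=\sup_s|S_n(s)-S_n(\pi_js)|$ and $Y_n=n^{-1/2}\sup_s\sum_{i\le n}|R_n(s,V_i)|$. Then*
$$E(O_n-Y_n)^+\le Kg_j,\qquad EY_n\le K(g_j+EO_n).$$

PROOF. We suppress $s$. Let $D_k=\Delta_k-\Delta_{k+1}$, so that $\sum_{k\ge j}2^{k/2}\|D_k\|_2\le2g_j$. Define
$$\kappa(x)=\inf\{k\ge j:|D_k(x)|>m^{1/2}2^{-k/2}\|D_k\|_2\},\qquad A_{m,k}=\{\kappa<k\},$$
$$R_m=\Delta_j-\sum_{k\ge j}D_k1_{\{\kappa>k\}},\qquad c_k=\sum_{l\ge k}2^{-l/2}\|D_l\|_2.$$
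Interchanging sums gives the bound on $\sum2^kc_k$. Chebyshev's inequality gives $\mu(\kappa=k)\le2^k/m$, and the sets $A_{m,k}$ are determined by $\pi_js,\dots,\pi_ks$. This proves (a). Outside $A_{m,k}$ we have $\Delta_k-R_m=\sum_{k\le l<\kappa}D_l$, which proves (b).

Now take $m=n$. We have $R_n=\Delta_k$ on $\{\kappa=k\}$, and $R_n=0$ a.e. on $\{\kappa=\infty\}$ because $\|\Delta_k\|_2\to0$. By the Cauchy–Schwarz inequality,
$$n^{1/2}E|R_n|\le g_j.\tag{3.2}$$

Write $\mathbb G_nh=n^{-1/2}\sum_{i\le n}(h(V_i)-Eh)$. For $u\ge1$, Bernstein's inequality gives
$$P\big(|\mathbb G_n(D_k1_{\{\kappa>k\}})|>Ku2^{k/2}\|D_k\|_2\big)\le2e^{-4u2^k}.$$
This event is determined by $\pi_js,\dots,\pi_{k+1}s$, for which there are at most $16^{2^k}$ choices. Summing over the choices and over $k$, and integrating in $u$, we obtain
$$E\sup_s|\mathbb G_n(\Delta_j-R_n)|\le Kg_j.\tag{3.3}$$
The first inequality in (c) follows from (3.2) and (3.3).

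For the second, let $\epsilon_i$ be independent random signs. Symmetrization, contraction and (3.2) give
$$EY_n\le g_j+2n^{-1/2}E\sup_s\Big|\sum_{i\le n}\epsilon_iR_n(s,V_i)\Big|\le3g_j+4E\sup_s|\mathbb G_nR_n|.$$
Apply (3.3) once more. □

PROOF OF THEOREM 3.2. Put $M_n=M(V_1,\dots,V_n)$. Since $\binom nr\le(en/r)^r$,
$$P(M_n>t)\le\sum_{k\ge0}\big(en\,\varepsilon_k(t)/t^2\big)^{2^k}.\tag{3.4}$$
By (2.5), $n^{-1/2}M_n\to0$ in probability. Also $F\le w_0+\max_s|f(\pi_0s,\cdot)|$ a.e., so (2.1) holds. Hence $n^{-1/2}\max_{i\le n}F(V_i)\to0$ in probability.

Fix $j$ with $g_j<\infty$. Let $U$ be the least integer such that, for all $s$ and $k\ge j$, at most $U2^k$ of $V_1,\dots,V_n$ lie in $A_{n,k}(s)$. By Lemma 3.1(a) and the binomial tail bound, for integers $u\ge1$,
$$P(U>u)\le\sum_{k\ge0}\big(4(e/u)^u\big)^{2^k}.$$
In particular $EU^3\le K$, uniformly in $n$ and $j$.

Fix $s$, and write $d_k=d_k(s,V_1,\dots,V_n)$. By Lemma 3.1(b), fewer than $(U+1)2^k$ of the numbers $|R_n(s,V_i)|$ exceed $d_k+n^{1/2}c_k(s)$. None exceeds $2\max_iF(V_i)+n^{1/2}c_j(s)$. Sum these numbers in decreasing order, in groups starting at the ranks $(U+1)2^k$, and use (2.4). This gives
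$$Y_n\le(U+1)\Big(2^{j+1}n^{-1/2}\max_{i\le n}F(V_i)+n^{-1/2}M_n+8g_j\Big).\tag{3.5}$$
Let $n\to\infty$ and then $j\to\infty$, and apply the first inequality of Lemma 3.1(c). □

We turn to the converse. Let $\Pi$ be a Poisson process on $\mathbf V\times(0,\infty)$ with intensity $\mu(dx)\,d\tau$. In the setting of Lemma 3.1, put
$$\omega_j(m)=m^{-1/2}E\sup_s\sum_{(x,\tau)\in\Pi,\ \tau\le m}|R_m(s,x)|.$$
Then
$$\omega_j(m)\le K(g_j+EO_m)\quad(m=1,2,\dots),\qquad\omega_j(m)\le2EF+4g_j\quad(m<1).\tag{3.6}$$
For the first bound, split the Poisson sample into groups of at most $m$ points. The expected number of groups is at most 2, so $\omega_j(m)\le2EY_m$. For the second, use $|R_m|\le2F+4g_j$.

**PROPOSITION 3.1.** *Fix a chain and $j$ with $g_j<\infty$. Let $n$ be a power of two, and let $T\in(0,\infty)$ satisfy*
$$T\ge16n^{1/2}\Big(8g_j+\sum_{l\ge0}(l+1)2^{-l/2}\omega_j(n2^{-l})\Big).\tag{3.7}$$
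*There are permutation invariant sets $E_k\subset\mathbf V^{2^k}$, $k\ge j$, with*
$$\mu^{2^k}(E_k)\le(K2^k/n)^{2^k},\tag{3.8}$$
*such that:*

(i) *$2^kW_k\le T$ a.e. outside $E_k$;*

(ii) *$\sup_s\sum_{k\ge j}2^kd_k(s,v)\le T$ for every $m$ and almost every $v\in\mathbf V^m$ having no subtuple in any $E_k$.*

PROOF OF THEOREM 3.3. We first construct the chain. By (A), for each integer $a\ge1$ we can cover $\mathbf S$ by finitely many balls on each of which the right side of (B) is at most $1/a$. Let $T_k^a$ be the union of their $k$th nets. Choose $a(k)\uparrow\infty$ so slowly that $\bigcup_{a\le a(k)}T^a_{k-1}$ has at most $2^{2^k}$ points. Let $\pi_k$ be a nearest point map to this set, and let it be constant for the finitely many $k$ for which the set is empty. For each $a$ we then have $g_j\le\sqrt2/a$ for all large $j$. So $g_j\to0$.

Let $q_n=\inf\{q:\mu(F>q)\le1/n,\ q\ge0\}$. By (2.1), $q_n=o(n^{1/2})$. Apply Proposition 3.1 with a large $j\ge1$, and for $k<j$ set $E_k=\{v:\min_iF(v_i)>q_n\}$. Then (3.8), (i) and (ii) hold over all $k\ge0$, with $T+2^{j+1}q_n$ in place of $T$.

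By (3.6) and (A), $\omega_j$ is bounded on the integer powers of two, and its upper limit at infinity along them tends to zero as $j\to\infty$. By dominated convergence, the bracket in (3.7) tends to zero as $n\to\infty$ and then $j\to\infty$.

Now let $j$ increase slowly enough with $n$. For each power of two $n$ we obtain sets $E_{k,n}$, $k\ge0$, satisfying (3.8), (i) and (ii) with a bound $T_n=o(n^{1/2})$. After enlarging the $T_n$, we may assume that they increase to infinity.

For $v\in\mathbf V^{2^k}$, let $n_k(v)$ be the least power of two $n$ such that $v\notin E_{k,n'}$ for all powers of two $n'\ge n$. Define
$$w_k(v)=2^{-k}T_{n_k(v)},$$
with $w_k(v)=\infty$ if there is no such $n$. Property (i) gives (2.3). Property (ii), applied with $n=\max_{k,I}n_k(v_I)$, gives (2.4). Summing (3.8) over $n'\ge n$ yields
$$\mu^{2^k}(2^kw_k>T_n)\le(K2^k/n)^{2^k}.$$
Consequently
$$\sup_k\varepsilon_k(t)\le KT_{2n}^2/n\qquad\text{for }T_n\le t\le T_{2n}.\tag{3.9}$$
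The right side tends to zero, and (2.5) completes the proof. □

To prove the proposition, we place a random tuple with an arbitrary density inside $\Pi$. The density controls the product of the times at which its coordinates appear.

**LEMMA 3.2 (Embedding).** *Let $p$ be a probability density on $(\mathbf V^n,\mu^n)$, and let $p_r$ be the marginal density of the first $r$ coordinates. One can construct $X$ with density $p$, times $\tau_i>0$, and a copy of $\Pi$ having $(X_i,\tau_i)$, $i\le n$, as $n$ distinct points, such that*
$$E\,\frac{\tau_1\cdots\tau_r}{p_r(X_1,\dots,X_r)}\le(2r)^r,\qquad r\le n.\tag{3.10}$$

PROOF. Take $X$ with density $p$, and let $q_i$ be the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$. Let $\xi_i$ be independent standard exponential variables, independent of $X$. Put
$$G_0=0,\qquad G_i=G_{i-1}+\xi_iq_i,\qquad\tau_i=G_i(X_i).$$
Given $(X,\xi)$, let $\Pi_n$ be Poisson with intensity $\mu(dx)\,d\tau$ on $\{\tau>G_n(x)\}$. Obtain $\Pi_{i-1}$ from $\Pi_i$ by adding the point $(X_i,\tau_i)$.

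We claim that, given $(X_l,\xi_l)_{l\le i}$, the process $\Pi_i$ is Poisson on $\{\tau>G_i(x)\}$. To pass from $i$ to $i-1$, consider a Poisson process on $\{\tau>G_{i-1}(x)\}$. Over $\{q_i>0\}$, use the time $(\tau-G_{i-1}(x))/q_i(x)$. This part then becomes a unit rate Poisson process with independent marks of law $q_i\mu$. Its first point has the conditional law of $(X_i,\xi_i)$, and the remaining points are Poisson after that time. The part over $\{q_i=0\}$ is independent of this. These are exactly the rules defining $\Pi_{i-1}$, so the claim follows by downward induction. Take $\Pi=\Pi_0$.

Given $\xi$ and $X_1,\dots,X_{i-1}$, the mean of $\tau_i/q_i(X_i)$ is at most $\int G_i\,d\mu=\xi_1+\dots+\xi_i$. Since $p_r(X_1,\dots,X_r)=\prod_{i\le r}q_i(X_i)$, the left side of (3.10) is at most
$$E(\xi_1+\dots+\xi_r)^r=\frac{(2r-1)!}{(r-1)!}\le(2r)^r.\qquad\square$$

PROOF OF PROPOSITION 3.1. For $2^k>n$ take $E_k=\mathbf V^{2^k}$. In what follows, $k$ ranges over the levels with $2^j\le2^k\le n$, and a function on $\mathbf V^{2^k}$ acts on the first $2^k$ coordinates of a longer tuple. Put $\Lambda=4^{36}$, $k(i)=\max(j,\lceil\log_2i\rceil)$ and
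$$a_k(s,v)=\min_{i\le2^k}\ \max_{k(i)\le k'\le k}|\Delta_{k'}(s,v_i)|.$$

*Step 1. An estimate for every density.* Let $p$, $X$, $\tau_i$ and $\Pi$ be as in Lemma 3.2. With $r=2^k$, call the level $k$ *ordinary* if $p_r(X)\le(n/(\Lambda r))^r$. We prove that
$$E\sup_s\sum_{k\text{ ordinary}}\min\{T,2^ka_k(s,X)\}\le T/4.\tag{3.11}$$

If $n4^{-l-1}<\tau\le n4^{-l}$ with $l\ge0$, give the time $\tau$ the weight $\lambda(\tau)=l+1$ and the scale $m(\tau)=n2^{-l}$. Times $\tau>n$ have weight zero and are omitted from the sums below. In all cases $\lambda(\tau)\ge\log_4(n/\tau)$.

Let $B_k(s)$ be the total weight of the points $(x,\tau)\in\Pi$ with $x\in A_{m(\tau),k}(s)$. By Lemma 3.1(a) and the exponential formula for Poisson processes,
$$\log Ee^{B_k(s)/2}\le\sum_{l\ge0}e^{(l+1)/2}\,n4^{-l}\,\frac r{n2^{-l}}\le10r.$$
There are at most $4^r$ distinct variables $B_k(s)$, so $P(\sup_sB_k(s)>32r)\le e^{-4r}$.

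Say that the level $k$ *fails* if $\sup_sB_k(s)>32r$ or $\tau_1\cdots\tau_r>(64r)^rp_r(X)$. By (3.10), the expected number of failing levels is at most
$$\sum_{r\ge1}(e^{-4r}+32^{-r})<1/8.$$
These levels contribute at most $T/8$ to (3.11).

Let $\mathcal K$ be the set of ordinary levels that do not fail. For $k\in\mathcal K$,
$$\sum_{i\le r}\lambda(\tau_i)\ge\log_4\frac{n^r}{\tau_1\cdots\tau_r}\ge r\log_4(\Lambda/64)=33r.$$
Hence, for every $s$, the indices $i\le r$ with $X_i\notin A_{m(\tau_i),k}(s)$ have total weight at least $r$. For each such index, Lemma 3.1(b) applies at every level $k'\in[k(i),k]$ and gives
$$a_k(s,X)\le y_i(s):=|R_{m(\tau_i)}(s,X_i)|+m(\tau_i)^{1/2}c_{k(i)}(s).$$

The numbers $y_i(s)$ do not depend on $k$. For $u>0$, consider the largest $k\in\mathcal K$ with $a_k(s,X)>u$, if there is one. It shows that
$$\sum_{k\in\mathcal K}2^k1_{\{a_k(s,X)>u\}}\le2\sum_i\lambda(\tau_i)1_{\{y_i(s)>u\}}.$$
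Integration in $u$ gives
$$\sum_{k\in\mathcal K}2^ka_k(s,X)\le2\sum_i\lambda(\tau_i)y_i(s).\tag{3.12}$$

The $(X_i,\tau_i)$ are distinct points of $\Pi$, and those of weight $l+1$ have $\tau_i\le n2^{-l}$. Moreover $\lambda(\tau)m(\tau)^{1/2}\le2n^{1/2}$ and $\sum_ic_{k(i)}(s)\le4g_j$. Therefore
$$E\sup_s\sum_i\lambda(\tau_i)y_i(s)\le n^{1/2}\Big(\sum_{l\ge0}(l+1)2^{-l/2}\omega_j(n2^{-l})+8g_j\Big)\le T/16.$$
Together with (3.12), this proves (3.11).

*Step 2. Minimax.* Consider the families $\varphi=(\varphi_k)$ of measurable functions $\varphi_k:\mathbf V^{2^k}\to[0,1]$ with
$$\int\varphi_k\,d\mu^{2^k}\le(\Lambda2^k/n)^{2^k}.$$
They form a convex, weak-star compact set. Against them consider the families $(p^s)_{s\in\mathbf S}$ of nonnegative functions on $\mathbf V^n$, finitely many of them nonzero, with total integral one. The payoff
$$\sum_s\int p^s(v)\sum_k(1-\varphi_k(v))\min\{T,2^ka_k(s,v)\}\,d\mu^n(v)$$
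is affine in each family and weak-star continuous in $\varphi$.

Given $(p^s)$, put $p=\sum_sp^s$. Let $\varphi_k$ be the indicator of $\{p_r>(n/(\Lambda r))^r\}$, where $r=2^k$. This choice is admissible by Markov's inequality, and its payoff is at most $T/4$ by (3.11). By (C), a single $\varphi$ has payoff at most $T/4$ against all $(p^s)$. That is,
$$\sum_k(1-\varphi_k(v))\min\{T,2^ka_k(s,v)\}\le T/4\quad\text{for all }s\text{ and a.e. }v.\tag{3.13}$$
The partial sum up to any level $k$ obeys the same bound a.e. on $\mathbf V^{2^k}$.

The functions $a_k$ are invariant under the permutations that preserve every segment $\{1,\dots,2^l\}$ with $l\ge j$. Averaging (3.13) over this group, we may suppose that the $\varphi_k$ are invariant too.

Let $E_k$ consist of the $2^k$-tuples having a rearrangement at which $\varphi_k>1/2$. It is a union of at most $\prod_{j<l\le k}\binom{2^l}{2^{l-1}}\le4^{2^k}$ permuted copies of $\{\varphi_k>1/2\}$. Thus (3.8) holds with $K=8\Lambda$.

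*Step 3. Verification of* (i) *and* (ii). Since $W_k\le\sup_sa_k(s,\cdot)$, a single term of (3.13) gives (i).

For (ii), let $v$ have no subtuple in any $E_k$, so that its length is less than $2n$. After discarding a null set, the partial sum bounds from (3.13) hold for all rearranged subtuples of $v$.

Fix $s$ and write $d_k=d_k(s,v)$. Call $k\ge j$ a *record* if $d_k>d_l$ for all $l>k$. For each $k$ with $d_k>0$ there is a record $k'\ge k$ with $d_{k'}\ge d_k$. Hence
$$\sum_{k\ge j}2^kd_k\le2\sum_{k\text{ a record}}2^kd_k.$$

Go through the records in increasing order and build a list of distinct indices. At the record $k$, extend the list to length $2^k$ using indices $i$ with $|\Delta_k(s,v_i)|\ge d_k$. There are at least $2^k$ such indices, so this is possible. Let $v'$ be the resulting tuple.

Let $k$ be a record. An entry added at a record $k'\le k$ has position at most $2^{k'}$, and there $|\Delta_{k'}|\ge d_{k'}\ge d_k$. Thus $a_k(s,v')\ge d_k$. Since $\varphi_k(v')\le1/2$, (3.13) gives
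$$\sum_{k\text{ a record}}\min\{T,2^kd_k\}\le T/2.$$
No term can equal $T$, so the truncation may be removed. This proves (ii). □

The same estimates determine $\sup_nE\sup_s|S_n(s)|$ up to an absolute factor.

**THEOREM 3.4 (Two-sided bound).** *Suppose that $f(s_0,\cdot)=0$ for some $s_0$. Let $J$ be the infimum of $g_0+\sup_k2^{k/2}|w_k|$ over the bracketing systems with $\pi_0\equiv s_0$. Then*
$$K^{-1}J\le\sup_nE\sup_s|S_n(s)|\le KJ.$$

PROOF. Take $j=0$, so that $O_n=\sup_s|S_n(s)|$. Given a system, let $\sigma=\sup_k2^{k/2}|w_k|$. By (3.4), $\|M_n\|_{3/2}\le K\sigma n^{1/2}$. Also $\max_{i\le n}F(V_i)\le M_n$ a.s. Hölder's inequality in (3.5) gives $EY_n\le K(\sigma+g_0)$, and Lemma 3.1(c) gives the upper bound.

For the lower bound, let $L=\sup_nEO_n$, which we may assume is finite and positive. Finite-dimensional convergence and Fatou's lemma give $E\sup_s|Z(s)|\le L$. So (B) provides a chain with $g_0\le KL$. Since $EF=EO_1\le L$, (3.6) allows us to apply Proposition 3.1 with $T_n=KLn^{1/2}$.

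Define $w_k$ as in the proof of Theorem 3.3. Then $\varepsilon_k(t)\le KL^2$ for $t\ge T_1$ by (3.9), and for $t<T_1$ because $\varepsilon_k(t)\le t^2$. Hence $J\le KL$. □

## 4. Uniform entropy and an example.

Let $H^U(\delta)$ be the supremum, over finitely supported probability measures $Q$, of the logarithm of the least cardinality of a $\delta\|F\|_{L_2(Q)}$-net of $\mathbf S$ for the $L_2(Q)$ distance. Pollard's theorem assumes $F\in L_2(\mu)$ and $\int_0^1(H^U)^{1/2}<\infty$. By the next result, it too is a case of Corollary 3.1.

**THEOREM 4.1.** *If $0<\|F\|_2<\infty$, then $H^M(K\delta\|F\|_2)\le1+3H^U(\delta)$.*

PROOF. Normalize so that $\|F\|_2=1$, and suppose $N=e^{H^U(\delta)}<\infty$. By the law of large numbers, a set with pairwise $\rho$-distances greater than $2\delta$ has at most $N$ points. So there is a map $\pi$ with at most $N$ values and $\rho(s,\pi s)\le2\delta$. Put $h_s=f(s,\cdot)-f(\pi s,\cdot)$, and let $r\ge1$ be the least power of two with $2^r\ge N$. It suffices to prove $|W_{\pi,r}|_r\le K\delta$.

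Fix $t>0$ such that $D=\{W_{\pi,r}>t\}$ has positive measure. Set
$$b=rt^2/\delta^2,\qquad\lambda(\tau)=\log^+(b/\tau),\qquad\psi(y)=\min(1,y^2/t^2).$$
Apply Lemma 3.2 to the density $1_D/\mu^r(D)$, and use Jensen's inequality in (3.10). Since $X\in D$, some $s$ has $\psi(h_s(X_i))=1$ for all $i$. Therefore
$$r\log\frac b{2r}+\log\mu^r(D)\le E\sum_{i\le r}\lambda(\tau_i)\le E\sup_s\sum_\Pi\lambda\,\psi(h_s).\tag{4.1}$$
We show that the right side is at most $Kr$. This gives $\mu^r(D)\le(K\delta/t)^{2r}$, as required. The argument is a weighted form of the usual comparison with a second sample.

Restrict $\Pi$ to $\tau\le b$. Let $\Pi'$ be an independent Poisson process on the same region with intensity $e^{\lambda(\tau)/2}\mu(dx)\,d\tau$, whose total mass is $2b$. Given $\Pi^*=\Pi+\Pi'$, its points belong to $\Pi$ independently, with probabilities $(1+e^{\lambda/2})^{-1}$.

Condition on $\Pi^*$ and take $Q$ proportional to $\sum_{\Pi^*}(1+\lambda)\delta_x$. There are at most $N^2$ functions $c$ such that each $h_s$ satisfies, for one of them,
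$$t^{-2}\sum_{\Pi^*}(1+\lambda)(h_s-c)^2\le Y:=\delta^2t^{-2}\sum_{\Pi^*}(1+\lambda)F^2.$$
Here $EY=r\int_0^1(1-\log u)(1+u^{-1/2})\,du=8r$.

Put $L_c=\frac14\sum_\Pi\lambda\psi(c)-\sum_{\Pi'}\psi(c)$. For $0\le y\le1$,
$$e^{\lambda y/4}+e^{\lambda/2-y}\le1+e^{\lambda/2}.$$
Indeed, the left side is convex in $y$, equality holds at $y=0$, and the case $y=1$ follows from $z\le1+z^2/4$. Thus $E(e^{L_c}\mid\Pi^*)\le1$, and so $E(\max_cL_c\mid\Pi^*)\le2\log N\le2r$.

Two applications of $\psi(y)\le2\psi(z)+2(y-z)^2/t^2$ give
$$\sum_\Pi\lambda\psi(h_s)-16\sum_{\Pi'}\psi(h_s)\le8\max_cL_c+18Y.$$
The expected supremum over $s$ of the left side is therefore at most $160r$. Finally, $E\sum_{\Pi'}\psi(h_s)\le2b\cdot4\delta^2/t^2=8r$ for every $s$. Integrating out $\Pi'$ by Jensen's inequality bounds the right side of (4.1) by $288r$. □

**EXAMPLE 4.1.** Sequences of independent sets are a familiar test case; see Dudley (1984). Let $A_1,A_2,\dots$ be independent with $\mu(A_s)=1/s$ and $A_1=\mathbf V$, and put $f(s,\cdot)=1_{A_s}-1/s$.

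Among finitely many brackets covering the family, one contains a subfamily with $\sum1/s=\infty$. By the Borel–Cantelli lemma, that bracket has width at least $1/2$ a.e. Thus $H^B(\delta)=\infty$ for small $\delta$. The same is true of $H^U$: any $m$ of the sets with $s\ge2$ realize all $2^m$ membership patterns, and $Q$ may be taken uniform over these patterns.

On the other hand, let $\pi s=s$ for $s\le N$ and $\pi s=1$ otherwise. Then $\rho(s,\pi s)\le N^{-1/2}$ and $W_{\pi,r}\le1$. For $r\ge2$ and $t\ge1/N$,
$$\mu^r(W_{\pi,r}>t)\le\sum_{s>N}s^{-r}\le N^{1-r}.$$
Hence $|W_{\pi,r}|_r\le N^{-1/4}$, and $H^M(\delta)=O(\log(1/\delta))$.

## 5. Remarks.

Inequality (2.4) is in the spirit of Park and Pham (2024): a large sum forces some subtuple to be rare. Their theorem does not specify the subtuple. The bracket inequality (2.3), and with it the necessity of $\delta^2H^M(\delta)\to0$, requires the whole $r$-tuple to be rare, with the full exponent $2r$. We obtain this from the central limit behavior at all smaller sample sizes, which enters through the series in (3.7).

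The widths $W_{\pi,r}$ used in Corollary 3.1 are explicit. Those in Theorem 3.3 come from a minimax argument and, like majorizing measures, may be hard to exhibit in a given problem.

We have assumed $\mathbf S$ countable in order to ensure measurability. The results apply to a larger index set whenever the CLT for it reduces to the CLT for a countable subset.

A recent preprint of Nishiyama (2026, Theorem 1.10) states that, under separability and a square integrable envelope, the CLT is equivalent to $\delta^2H(\delta)\to0$ for the ordinary $L_2$ entropy. That statement conflicts with the known bounded pregaussian variables which fail the CLT (Ledoux and Talagrand, 1991, Chapter 10), and we do not use it.
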